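# Universality of Geoffrion's Proper Efficiency in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can be formed by the Geoffrion properly efficient outcomes of a linear fractional vector optimization problem, when the numbers of variables and criteria are unrestricted. Up to an affine embedding, they are exactly the semialgebraic sets. In the decision space, the product of any semialgebraic set with a ray occurs, and in general the ray cannot be omitted. Up to a semialgebraic homeomorphism, the efficient and the properly efficient outcomes can form any nonempty semialgebraic set and any semialgebraic subset of it. For rational data, the problems of deciding whether there is an efficient, a properly efficient, or an improperly efficient solution are all complete for the existential theory of the reals. In particular, three open questions of Huong, Yao, and Yen are answered.

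**Mathematics Subject Classification (2020).** 90C29, 90C32, 14P10, 90C60.

**Key Words.** Linear fractional vector optimization, Geoffrion's properly efficient solution, semialgebraic set, universality, existential theory of the reals.

## 1 Introduction

The study of linear fractional vector optimization problems (LFVOPs) goes back to Choo and Atkins [7, 8]. These problems have much in common with linear ones. The constraint set is polyhedral, each criterion is monotone on line segments, and efficiency is characterized by a first-order condition [18]. If the constraint set is bounded, then the efficient solution set $E$ is connected [21]. In the unbounded case, Hoa, Phuong, and Yen [12] constructed problems with $m$ criteria for which $E$ has $m$ components.

Geoffrion [10] singled out the efficient solutions at which the trade-offs between the criteria are bounded. We write $E^{Ge}$ for the set of these solutions. Related concepts are due to Borwein [4] and Benson [2]. Choo [6] showed that $E=E^{Ge}$ for every LFVOP with a bounded constraint set. For unbounded constraint sets, Huong, Yao, and Yen [14, 15] found sufficient conditions for proper efficiency, as well as examples with $E\ne\emptyset=E^{Ge}$. Huong and Yen [16] gave conditions under which all efficient solutions are improper. Borwein's concept was treated in [13].

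These works leave the structure of $E^{Ge}$ open. The following questions were posed at the end of [15], and the first was raised again in [16].

- (Q1) Can $E^{Ge}$ be nonempty and different from $E$?
- (Q2) Can it be disconnected and different from $E$?
- (Q3) Is it always semialgebraic?

All three answers are affirmative. The Tarski–Seidenberg theorem settles (Q3), and a small example settles (Q1) and (Q2). Our subject is the problem behind these questions: *which sets can $E^{Ge}$ be, and how can it lie inside $E$?*

We prove a converse of (Q3). Given any LFVOP and any semialgebraic subset of its properly efficient outcomes, we construct an LFVOP which has the same efficient solutions, up to a factor $\mathbb R_+$, and in which only the chosen outcomes remain proper (Theorem 3.2). Hence the sets of properly efficient outcomes are precisely the semialgebraic sets, up to affine embeddings (Theorem 3.4). To realize a bounded set, it suffices to use a constraint set of the form polytope $\times$ ray. Thus one direction of recession separates Choo's theorem from arbitrary semialgebraic behavior.

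We also classify the pairs of efficient and properly efficient outcome sets up to semialgebraic homeomorphism (Theorem 3.6). The corresponding result for solution sets holds up to a factor $\mathbb R_+^2$ (Theorem 3.7). In all these constructions, the numbers of variables and criteria depend on the sets to be realized.

The results have a consequence for the search for verifiable conditions pursued in [14, 15, 16]. Deciding whether $E\neq E^{Ge}$ is complete for the existential theory of the reals (Theorem 4.1). So, unless $\mathrm P=\mathrm{NP}$, no necessary and sufficient condition for $E=E^{Ge}$ can be checked in polynomial time. The two existence problems, $E\ne\emptyset$ and $E^{Ge}\ne\emptyset$, have the same complexity.

Our theorems are in the spirit of Mnëv's universality theorem [20] and of its analogues for Nash equilibria [1, 9]. Two ingredients of the main construction have antecedents. Replacing monomials by new variables is a standard device. A criterion whose loss vanishes along a recession direction appears in [14, Example 2.6] (see also [15, Example 4.4]). Here we use such a criterion to confine $E$ to a face of the constraint set, while the points outside that face still decide which efficient solutions are proper.

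Section 2 collects the preliminaries. The realization theorems are proved in Section 3 and the complexity results in Section 4. Section 5 contains examples and two open questions.

## 2 Notations and Definitions

Inequalities between vectors are understood componentwise, and $\mathbf 1$ denotes a vector of ones. Let $K=\{x\in\mathbb R^n: Cx\le c\}$ be nonempty and let $I=\{1,\dots,m\}$. Consider the functions

$$f_i(x)=\frac{P_i(x)}{Q_i(x)},\qquad P_i(x)=a_i^Tx+\alpha_i,\quad Q_i(x)=b_i^Tx+\beta_i\qquad(i\in I),$$

where each $Q_i$ is positive on $K$. With $f=(f_1,\dots,f_m)$, the corresponding LFVOP is

$$\text{(VP)}\qquad \text{Minimize } f(x)\ \text{ subject to } x\in K.$$

**Definition 2.1** A point $y\in K$ *dominates* $x\in K$ if $f(y)\le f(x)$ and $f(y)\ne f(x)$. The points of $K$ that are not dominated form the *efficient solution set* $E$.

**Definition 2.2** (See [10]) A point $\bar x\in E$ is *properly efficient* if there is $M>0$ with the following property. For all $x\in K$ and $i\in I$ with $f_i(x)<f_i(\bar x)$, some $j\in I$ satisfies

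$$f_i(\bar x)-f_i(x)\le M\,(f_j(x)-f_j(\bar x)).$$

The set of these points is denoted by $E^{Ge}$.

We call $f(E)$ and $f(E^{Ge})$ the sets of efficient and of properly efficient *outcomes*. The largest gain and the largest loss in passing from $\bar x$ to $x$ are

$$G(\bar x,x)=\max_{i\in I}\,(f_i(\bar x)-f_i(x))_+,\qquad L(\bar x,x)=\max_{i\in I}\,(f_i(x)-f_i(\bar x))_+,$$

where $r_+=\max\{r,0\}$. By the definitions, a point $\bar x\in K$ belongs to $E^{Ge}$ if and only if there is $M\ge1$ such that

$$G(\bar x,x)\le M\,L(\bar x,x)\qquad\forall x\in K.\tag{2.1}$$

In particular, every minimizer of $f_1+\dots+f_m$ on $K$ belongs to $E^{Ge}$, since it satisfies (2.1) with $M=m$.

If $b,b'>0$, then

$$\frac{a+a'}{b+b'}=\frac{b}{b+b'}\cdot\frac ab+\frac{b'}{b+b'}\cdot\frac{a'}{b'}.\tag{2.2}$$

Consequently, if $y$ dominates $x$, then so does every point of the segment $(x,y]$.

We will use the following known results.

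**Theorem 2.3** *For problem* (VP), *the following assertions hold.*

(a) (See [18] and [15, Theorem 2.4]) *A point $x\in K$ is efficient if and only if there are $\lambda_1,\dots,\lambda_m>0$ and a vector $\mu\ge0$ with*

$$\sum_{i\in I}\lambda_i\big(Q_i(x)a_i-P_i(x)b_i\big)+C^T\mu=0,\qquad \mu^T(Cx-c)=0.$$

(b) (See [6] and [21]) *If $K$ is bounded, then $E=E^{Ge}$ and this set is connected.*

(c) (See [15, Theorem 3.2]) *If $b_i^Tv>0$ for all $i\in I$ and all nonzero $v$ in the recession cone $0^+K=\{v:Cv\le0\}$, then $E=E^{Ge}$.*

In (a), the variational inequality of [18] has been rewritten by means of Farkas' lemma.

A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many strict or nonstrict polynomial inequalities. It is *semilinear* if the polynomials can be taken affine. A map is semialgebraic if its graph is. We need two facts from [3].

- (Tarski–Seidenberg; see [3, Section 2.2]) A set defined from polynomial inequalities by Boolean operations and quantifiers over real variables is semialgebraic.
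- (Triangulation) Every semialgebraic set is semialgebraically homeomorphic to a union of open simplices of a finite simplicial complex. This follows by applying [3, Theorem 9.2.1] to a bounded copy of the set and its closure.

The first fact, Definition 2.1, and (2.1) give the answer to (Q3).

**Proposition 2.4** *The sets $E$, $E^{Ge}$, $f(E)$, and $f(E^{Ge})$ are semialgebraic.*

## 3 Realization Theorems for the Geoffrion Proper Efficiency

We begin by expressing membership in a semialgebraic set as the solvability of a homogeneous linear system.

**Lemma 3.1** *Let $R\subset\mathbb R^m$ be semialgebraic. Then there are a polyhedral convex cone $Z\subset\mathbb R^N$, a linear function $w$ on $\mathbb R^N$, and a set $\mathcal A\subset I\times\{1,\dots,N\}^2$ such that $u\in R$ if and only if the following system has a solution:*

$$z\in Z,\qquad w(z)>0,\qquad z_\mu=u_jz_\nu\quad\forall (j,\mu,\nu)\in\mathcal A.\tag{3.1}$$

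**Proof.** Write $R=R_1\cup\dots\cup R_r$, where

$$R_k=\{u:\ p(u)\ge0\ \ \forall p\in\mathcal P_k,\quad p(u)>0\ \ \forall p\in\mathcal P_k^+\}$$

and all the polynomials have degree at most $D$. We may assume that each $\mathcal P_k^+$ contains the constant $1$.

For each $k$, introduce a coordinate $z_{k,*}$ and coordinates $z_{k,\gamma}$ indexed by the multi-indices $\gamma$ with $|\gamma|\le D$. For $p(u)=\sum_\gamma p_\gamma u^\gamma$, put $p[z,k]=\sum_\gamma p_\gamma z_{k,\gamma}$. Define $Z$ by the inequalities

$$p[z,k]\ge0\quad(p\in\mathcal P_k),\qquad p[z,k]\ge z_{k,*}\quad(p\in\mathcal P_k^+),\qquad k=1,\dots,r,$$

and let $w(z)=\sum_kz_{k,*}$. Let $\mathcal A$ encode the equations $z_{k,\gamma+e_j}=u_jz_{k,\gamma}$ for all $k$, $j$, and $|\gamma|<D$, where $e_j$ is the $j$-th unit vector. These equations say that $z_{k,\gamma}=u^\gamma z_{k,0}$. Hence they imply $p[z,k]=p(u)z_{k,0}$.

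Suppose that $z$ solves (3.1). Then $z_{k,*}>0$ for some $k$. As $1\in\mathcal P_k^+$, we get $z_{k,0}>0$, and therefore $u\in R_k$.

Conversely, let $u\in R_k$. Put $z_{k,\gamma}=u^\gamma$ and $z_{k,*}=\min\{p(u):p\in\mathcal P_k^+\}$, and set all other coordinates equal to zero. This gives a solution of (3.1). $\Box$

Our principal result says that proper efficiency can be removed outside any semialgebraic set of outcomes without affecting efficiency.

**Theorem 3.2** *Let* (VP) *be any LFVOP and let $S\subset\mathbb R^m$ be semialgebraic. Then there are a polytope $B$ containing $0$ and an LFVOP with constraint set $K\times B\times\mathbb R_+$ whose efficient and properly efficient solution sets are*

$$\widetilde E=E\times\{0\}\times\mathbb R_+,\qquad \widetilde E^{Ge}=\big(E^{Ge}\cap f^{-1}(S)\big)\times\{0\}\times\mathbb R_+.$$

*Its objective function $F$ satisfies $F(x,0,t)=\Lambda f(x)$ for an injective linear map $\Lambda$, and only one component of $F$ depends on $t\in\mathbb R_+$.*

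**Proof.** Apply Lemma 3.1 to $R=\mathbb R^m\setminus S$. An affine function that is positive on $K$ attains its minimum there. So there is $\rho>0$ with $Q_j\ge2\rho$ on $K$ for all $j\in I$. Put $Q=Q_1+\dots+Q_m$ and

$$B=\{(z,s):\ z\in Z,\ \|z\|_\infty\le s\le\rho\}.$$

At a point $\xi=(x,z,s,t)\in K\times B\times\mathbb R_+$, the components of $F$ are $f_1(x),\dots,f_m(x)$, the functions

$$F_a^{+}(\xi)=\frac{P_j(x)+z_\mu}{Q_j(x)+z_\nu},\qquad F_a^{-}(\xi)=\frac{P_j(x)-z_\mu}{Q_j(x)-z_\nu}\qquad\big(a=(j,\mu,\nu)\in\mathcal A\big),$$

and

$$g(\xi)=-\frac{w(z)}{Q(x)},\qquad h(\xi)=\frac{s}{1+t}.$$

All the denominators are positive, because

$$\tfrac12Q_j(x)\le Q_j(x)\pm z_\nu\le\tfrac32Q_j(x).\tag{3.2}$$

If $s=0$, then $z=0$, $F_a^\pm=f_j(x)$, and $g=h=0$. This defines $\Lambda$.

A point with $s>0$ is dominated by the point obtained from it by increasing $t$. A point with $s=0$ has $h=0$, so it can be dominated only by points with $s=0$. These two observations prove the formula for $\widetilde E$.

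Now fix $\bar\xi=(\bar x,0,0,\bar t)$ with $\bar x\in E$, and put $u=f(\bar x)$. There are three cases.

CASE 1: $\bar x\notin E^{Ge}$. The largest gain and loss of $F$ in passing from $\bar\xi$ to $(x,0,0,\bar t)$ are $G(\bar x,x)$ and $L(\bar x,x)$. By (2.1), $\bar\xi\notin\widetilde E^{Ge}$.

CASE 2: $u\notin S$. Take a solution $z$ of (3.1), scaled so that $\|z\|_\infty\le\rho$. For $0<\theta\le1$, the point $\xi_\theta=(\bar x,\theta z,\theta\rho,1/\theta)$ is feasible. Since $P_j(\bar x)=u_jQ_j(\bar x)$ and $z_\mu=u_jz_\nu$, we have $F_a^\pm(\xi_\theta)=u_j$. Thus the only nonzero components of $F(\xi_\theta)-F(\bar\xi)$ are

$$g(\xi_\theta)=-\theta\,\frac{w(z)}{Q(\bar x)},\qquad h(\xi_\theta)=\frac{\theta^2\rho}{1+\theta}.\tag{3.3}$$

The ratio of the gain to the loss tends to $+\infty$ as $\theta\to0$. Hence $\bar\xi\notin\widetilde E^{Ge}$.

CASE 3: $\bar x\in E^{Ge}$ and $u\in S$. Let $M\ge1$ satisfy (2.1). For $a=(j,\mu,\nu)\in\mathcal A$, put $r_a(z)=z_\mu-u_jz_\nu$. System (3.1) has no solution, so $w\le0$ on the polyhedral cone $\{z\in Z:r_a(z)=0\ \forall a\}$. By Farkas' lemma, there are real numbers $\pi_a$ such that

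$$w(z)\le\sum_{a\in\mathcal A}\pi_ar_a(z)\qquad\forall z\in Z.\tag{3.4}$$

Take any feasible $\xi=(x,z,s,t)$, and let $L$ be the largest loss of $F$ in passing from $\bar\xi$ to $\xi$. By (2.1),

$$|f_j(x)-u_j|\le ML\qquad\forall j\in I.\tag{3.5}$$

For $a=(j,\mu,\nu)$ and both choices of sign,

$$F_a^\pm(\xi)-u_j=\frac{Q_j(x)\,(f_j(x)-u_j)\pm r_a(z)}{Q_j(x)\pm z_\nu}\le L.\tag{3.6}$$

Combining (3.6) with (3.2) and (3.5), we get

$$|r_a(z)|\le\big(\tfrac32+M\big)L\,Q_j(x)\le3ML\,Q_j(x).$$

Inserting this bound into the equality in (3.6) gives $|F_a^\pm(\xi)-u_j|\le8ML$. Since $Q_j\le Q$, inserting it into (3.4) gives

$$g(\bar\xi)-g(\xi)=\frac{w(z)}{Q(x)}\le3ML\sum_{a\in\mathcal A}|\pi_a|.$$

Finally, $h(\xi)\ge0=h(\bar\xi)$. So the gain in every component of $F$ is at most a constant, independent of $\xi$, times $L$. By (2.1), $\bar\xi\in\widetilde E^{Ge}$. $\Box$

**Remark 3.3** Let $\widetilde K=K\times B\times\mathbb R_+$. In Case 2, formula (3.3) shows that the tangent cone to $F(\widetilde K)$ at $F(\bar\xi)$ contains a nonzero nonpositive vector. So $\bar\xi$ is not properly efficient even in the weaker sense of Borwein [4]. In Theorems 3.4, 3.6, and 3.7, the construction is applied to problems with $E=E^{Ge}$, for which Case 1 does not occur. Hence the realizations in those theorems hold for Borwein's concept as well.

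We can now establish the converse of (Q3).

**Theorem 3.4** (a) *Let $S\subset\mathbb R^d$ be semialgebraic and let $X\subset\mathbb R^d$ be a nonempty polyhedral convex set containing $S$. Then there is an LFVOP with constraint set $X\times B\times\mathbb R_+$, where $B$ is a polytope, such that*

$$E=X\times\{0\}\times\mathbb R_+,\qquad E^{Ge}=S\times\{0\}\times\mathbb R_+.$$

(b) *A set $S\subset\mathbb R^d$ is semialgebraic if and only if there are an LFVOP and an injective affine map $\iota$ with $f(E^{Ge})=\iota(S)$.*

**Proof.** Consider the criteria $x_1,\dots,x_d$ and $-(x_1+\dots+x_d)$ on $X$. Their sum is constant, so every point of $X$ is properly efficient. Theorem 3.2, applied to this problem and the set $S\times\mathbb R$, gives (a) and the "only if" part of (b). The "if" part follows from Proposition 2.4. $\Box$

If $S$ is bounded, then $X$ can be taken to be a cube. The recession cone of the constraint set is then a single ray.

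The factor $\mathbb R_+$ in (a) cannot be dropped. For instance, the next proposition shows that $E^{Ge}$ never consists of exactly two points.

**Proposition 3.5** *If $E^{Ge}$ is nonempty and compact, then it is connected and equal to $E$.*

**Proof.** We first show that $E^{Ge}$ is open in $E$. Let $\bar x\in E^{Ge}$ satisfy (2.1), and consider the polyhedral sets

$$K_\varepsilon=\{x\in K:f(x)\le f(\bar x)+\varepsilon\mathbf 1\}.$$

Every point of $K_0$ has the same outcome as $\bar x$. So $K_0\subset E^{Ge}$, and $K_0$ is bounded. If $K_\varepsilon$ were unbounded for all $\varepsilon>0$, then the nested closed cones $0^+K_\varepsilon$ would have a common unit vector, and $K_0$ would contain a ray. Hence we can fix $\varepsilon>0$ such that $K_\varepsilon$ is bounded.

Let $x'\in E$ satisfy $\|f(x')-f(\bar x)\|_\infty\le\varepsilon/2$. By Theorem 2.3(b), $x'$ is properly efficient on $K_\varepsilon$. For $x\in K\setminus K_\varepsilon$ we have $L(x',x)\ge\varepsilon/2$, and so

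$$G(x',x)\le G(\bar x,x)+\frac\varepsilon2\le M\Big(L(x',x)+\frac\varepsilon2\Big)+\frac\varepsilon2\le(2M+1)L(x',x).$$

Thus $x'\in E^{Ge}$, which proves the openness.

Let $W$ be a cube whose interior contains $E^{Ge}$, and let $E_W$ be the efficient solution set of $f$ on $K\cap W$. By (2.2), a dominated point is dominated by points arbitrarily close to it. Therefore $E_W\cap\operatorname{int}W=E\cap\operatorname{int}W$. It follows that $E^{Ge}$ is both open and closed in $E_W$, which is connected by Theorem 2.3(b). Hence $E^{Ge}=E_W\supset E\cap W$. As $W$ can be arbitrarily large, both assertions follow. $\Box$

Next, we prescribe the efficient and the properly efficient outcomes simultaneously. In view of Proposition 2.4, part (b) below is a complete topological classification of these pairs of sets.

**Theorem 3.6** *Let $S\subset T\subset\mathbb R^d$ be semialgebraic sets with $T\ne\emptyset$.*

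(a) *If $T$ is semilinear, then there are an LFVOP and an injective affine map $\iota$ with $f(E)=\iota(T)$ and $f(E^{Ge})=\iota(S)$.*

(b) *In general, there are an LFVOP and a semialgebraic homeomorphism of $T$ onto $f(E)$ that maps $S$ onto $f(E^{Ge})$.*

**Proof.** Assertion (b) follows from (a) by triangulating $T$. To prove (a), by Theorem 3.2 it suffices to construct a problem with $E=E^{Ge}$ and $f(E)=\iota(T)$.

Choose affine functions $\ell_1,\dots,\ell_k$ on $\mathbb R^d$, including the coordinate functions, such that $T$ is a union of *cells*. Here a cell is a nonempty set obtained by prescribing the sign ($+$, $0$, or $-$) of every $\ell_j$. Let $\hat\ell_j(x,\tau)$ be the linear function that equals $\tau\ell_j(x/\tau)$ for $\tau>0$. Let $\mathcal C$ be the polyhedral cone of all $\xi=(x,\tau,p,q,\gamma,\delta)$ with

$$p,q,\gamma,\delta\in\mathbb R^k_+,\qquad p_j-q_j=\hat\ell_j(x,\tau),\qquad\gamma_j+\delta_j=\tau\qquad(j=1,\dots,k).$$

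By the *support* of $\xi$ we mean the set of positive coordinates among $p,q,\gamma,\delta$.

For $y\in\mathbb R^d$, define $\omega(y)\in\mathcal C$ by

$$x=y,\qquad\tau=1,\qquad p_j=(\ell_j(y))_+,\qquad q_j=(-\ell_j(y))_+,\qquad\gamma_j=1-\delta_j=\frac{1+\operatorname{sign}\ell_j(y)}2.$$

Pick points $y^1,\dots,y^r$, one from each cell contained in $T$, and put

$$K=\operatorname{conv}\{\omega(y^1),\dots,\omega(y^r)\}+\mathcal C.$$

This is a polyhedral convex subset of $\mathcal C$ on which $\tau\ge1$. Consider the criteria

$$f_j(\xi)=\frac{2p_j-q_j}{\tau+\gamma_j}\quad(j=1,\dots,k),\qquad f_{k+1}(\xi)=-\frac1\tau\sum_{j=1}^k\hat\ell_j(x,\tau),$$

and the injective affine map $\iota(y)=\big(\ell_1(y),\dots,\ell_k(y),-\sum_j\ell_j(y)\big)$.

For $\xi\in\mathcal C$ with $\tau>0$, write $y=x/\tau$. A direct computation gives

$$f_j(\xi)-\ell_j(y)=\frac{\delta_jp_j+\gamma_jq_j}{\tau(\tau+\gamma_j)}\qquad(j=1,\dots,k).$$

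Hence $f(\xi)\ge\iota(y)$, and equality holds if and only if

$$\delta_jp_j=\gamma_jq_j=0\qquad(j=1,\dots,k).\tag{3.7}$$

Every point $\omega(y)$ satisfies (3.7).

The sum of the criteria is nonnegative on $K$, and it vanishes where (3.7) holds. So the points of $K$ satisfying (3.7) are properly efficient. If $\xi\in K$ violates (3.7), then the point $\xi+\omega(y)\in K$ dominates $\xi$, by (2.2). Therefore

$$E=E^{Ge}=\{\xi\in K:\ \text{(3.7) holds}\}.$$

Let $\xi\in E$. By the definition of $K$, the support of $\xi$ contains the support of some $\omega(y^i)$. For each $j$, condition (3.7) gives the following.

- If $\ell_j(y^i)>0$, then $p_j,\gamma_j>0$, so $q_j=\delta_j=0$.
- If $\ell_j(y^i)<0$, then $q_j,\delta_j>0$, so $p_j=\gamma_j=0$.
- If $\ell_j(y^i)=0$, then $\gamma_j,\delta_j>0$, so $p_j=q_j=0$.

Thus the two supports coincide, and $y$ lies in the cell of $y^i$. Hence $f(\xi)=\iota(y)\in\iota(T)$.

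Conversely, let $y$ lie in the cell of $y^i$. Then $\omega(y)$ and $\omega(y^i)$ have the same support, so $\kappa\,\omega(y)-\omega(y^i)\in\mathcal C$ for large $\kappa>0$. It follows that $\kappa\,\omega(y)\in E$, and the outcome of this point is $\iota(y)$. We have proved that $f(E)=\iota(T)$. $\Box$

Our last realization theorem concerns the pair of solution sets in the decision space.

**Theorem 3.7** *Let $S\subset T$ be semialgebraic sets with $T\neq\emptyset$. Then there are an LFVOP and a semialgebraic homeomorphism of $T\times\mathbb R^2_+$ onto $E$ that maps $S\times\mathbb R^2_+$ onto $E^{Ge}$.*

**Proof.** We may assume that $T$ is a union of open simplices of a finite complex. Number the simplices of this complex by $1,\dots,n$. Realize its barycentric subdivision as a subcomplex of

$$\Sigma=\{x\in\mathbb R^n_+:x_1+\dots+x_n=1\}.$$

The positive coordinates of a point of the subdivision form a chain of simplices. The point belongs to the open simplex given by the largest member of that chain.

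Let $\sigma_1,\dots,\sigma_r$ be the chains whose largest member is one of the open simplices making up $T$. Let $v_k$ be the largest member of $\sigma_k$, and put $N_k(x)=\sum_{i\notin\sigma_k}x_i$. After the above identification,

$$T=\bigcup_{k=1}^r\{x\in\Sigma:\ N_k(x)=0,\ x_{v_k}>0\}.\tag{3.8}$$

Let $K=\Sigma\times\mathbb R_+$. The map $(x,t)\mapsto y=x/(1+t)$ is a bijection of $K$ onto $\{y\ge0:0<\|y\|_1\le1\}$. Take the criteria

$$y_i\quad(i=1,\dots,n),\qquad\varphi_k=N_k(y)-y_{v_k},\qquad\psi_k=\frac{N_k(y)+y_{v_k}}{n+\|y\|_1}\qquad(k=1,\dots,r).$$

They are linear fractional in $(x,t)$, with denominators $1+t$ and $n(1+t)+1$. By Theorem 2.3(c), $E=E^{Ge}$. We claim that $E=T\times\mathbb R_+$. Let $(\bar x,\bar t)\in K$ correspond to $\bar y$.

Suppose that $\bar x$ lies in the $k$-th set of (3.8), and that no criterion is larger at $y$ than at $\bar y$. Then $y\le\bar y$, and so $N_k(y)=0$. The criterion $\varphi_k$ now forces $y_{v_k}=\bar y_{v_k}>0$. Then $\psi_k$ forces $\|y\|_1\ge\|\bar y\|_1$. Hence $y=\bar y$, and $(\bar x,\bar t)$ is efficient.

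Suppose that $\bar x\notin T$. Let $y$ be obtained by subtracting a small $\varepsilon>0$ from every positive coordinate of $\bar y$. Fix $k$. If $N_k(\bar y)=0$, then $\bar y_{v_k}=0$ by (3.8), so $\varphi_k$ and $\psi_k$ vanish at both points.

If $N_k(\bar y)>0$, then $N_k$ decreases by at least $\varepsilon$ and $y_{v_k}$ by at most $\varepsilon$. So $\varphi_k$ does not increase. Let $a\le1$ and $b\ge n$ be the numerator and the denominator of $\psi_k$ at $\bar y$. Since $an\le b$,

$$\psi_k(y)\le\frac{a-\varepsilon}{b-n\varepsilon}\le\frac ab.$$

Thus $y$ dominates $\bar y$, and the claim is proved.

The objective function $f$ of this problem is injective. It remains to apply Theorem 3.2 with the semialgebraic set $f(S\times\mathbb R_+)$. $\Box$

## 4 Complexity of the Existence and Coincidence Problems

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the following one: does a given Boolean combination of polynomial inequalities with integer coefficients have a real solution? This class contains NP.

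We will use the $\exists\mathbb R$-hardness of the following problem.

(SQ) *Given rational quadratic forms $g_1,\dots,g_r$ on $\mathbb R^d$, is there $x$ with $g_i(x)>0$ for all $i$?*

Indeed, Mnëv's theorem implies that it is $\exists\mathbb R$-complete to decide whether there is a planar point configuration with prescribed nonzero orientations of all triples (see [20] and [19, Section 4]). The orientation of a triple is the sign of a quadratic form in the coordinates.

**Theorem 4.1** *For LFVOPs with rational data, each of the following properties is $\exists\mathbb R$-complete to decide:*

(i) $E^{Ge}\ne\emptyset$;  (ii) $E\ne E^{Ge}$;  (iii) $E\ne\emptyset$.

*For* (i) *and* (ii), *this remains true when $K$ is the product of a polytope and a ray and $E$ is a given face of $K$. For* (iii), *it remains true under the assumption of Theorem* 2.3(c).

**Proof.** *Hardness of* (i) *and* (ii). Take an instance of (SQ). By homogeneity, it is solvable if and only if it is solvable in $X=[-1,1]^d$. Consider the problem on $X$ used in the proof of Theorem 3.4, and let

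$$S=\{u\in\mathbb R^{d+1}:\ g_i(u_1,\dots,u_d)>0\ \ \forall i\}.$$

Applying Theorem 3.2 with $S$, we get a problem that has property (i) exactly when the instance is solvable. Applying it with the complement of $S$, we get a problem that has property (ii) exactly when the instance is solvable. In both cases we can take $D=2$ in Lemma 3.1 and $\rho=1/2$. So the constructions take polynomial time.

*Hardness of* (iii). Scale each form $g_i(x)=\sum_{j,k}g_{ijk}x_jx_k$ so that $\sum_{j,k}|g_{ijk}|\le1$. We use variables $x\in\mathbb R^d$ and $\varepsilon\in\mathbb R$. For each $i$ we also use a separate group of variables $z_0,z_*,z_k,z_{jk}$ $(1\le j,k\le d)$, where the index $i$ is suppressed. Let $U$ be the open polytope on which $\|x\|_\infty<1$, $0<\varepsilon<1$, and every $z$-variable has absolute value less than $\varepsilon/2$. In each group, put

$$\varphi_k=\frac{x_k+z_k}{1+z_0},\qquad\varphi_{jk}=\frac{x_j+z_{jk}}{1+z_k},\qquad\varphi_*=\frac{\varepsilon+z_*}{1+z_0},\qquad\psi=\sum_{j,k}g_{ijk}z_{jk}-24z_*.$$

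The criteria are $\pm x_j$, $\pm\varepsilon$ and, for each group, $\pm\varphi_k$, $\pm\varphi_{jk}$, $\pm\varphi_*$, $-z_0$, and $\psi$.

A displacement in $U$ preserves the criteria occurring with both signs if and only if it fixes $x$ and $\varepsilon$ and satisfies, in each group,

$$\Delta z_k=\varphi_k\,\Delta z_0,\qquad\Delta z_{jk}=\varphi_{jk}\,\Delta z_k,\qquad\Delta z_*=\varphi_*\,\Delta z_0.$$

In that case $\Delta\psi=\Gamma_i\,\Delta z_0$, where

$$\Gamma_i=\sum_{j,k}g_{ijk}\varphi_{jk}\varphi_k-24\varphi_*.$$

Since $U$ is open, small values of $\Delta z_0$ can be chosen independently in the groups. Hence a point is efficient in $U$ if and only if $\Gamma_i>0$ for all $i$.

On $U$ we have $|\varphi_k-x_k|\le2\varepsilon$, $|\varphi_{jk}-x_j|\le2\varepsilon$, and $\varphi_*\ge\varepsilon/3$. It follows that $|\varphi_{jk}\varphi_k-x_jx_k|\le8\varepsilon$, and so $\Gamma_i\le g_i(x)$. Thus an efficient point yields a solution of (SQ). Conversely, take a solution of (SQ) with $\|x\|_\infty<1$ and set $z=0$. Then $\Gamma_i=g_i(x)-24\varepsilon>0$ for all $i$ if $\varepsilon$ is small.

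To obtain a closed constraint set, write $U=\{\xi:C\xi<c\}$ and put

$$K=\{(\eta,\tau):\ C\eta\le\tau c-\mathbf 1,\ \tau\ge1\}.$$

The map $(\eta,\tau)\mapsto\eta/\tau$ sends $K$ onto $U$. Composing the criteria with it gives an LFVOP with the same set of outcomes. This problem has an efficient solution exactly when the instance of (SQ) is solvable. Since $U$ is bounded, a nonzero $(\eta,\tau)\in0^+K$ has $\tau>0$ and $\eta/\tau\in\operatorname{cl}U$. All the homogenized denominators are at least $\tau/2$ at such a vector. So the assumption of Theorem 2.3(c) holds.

*Membership in $\exists\mathbb R$.* By Theorem 2.3(a), the condition $\bar x\in E$ is expressed by an existential formula of polynomial length. It suffices to construct such formulas for $\bar x\in E^{Ge}$ and for $\bar x\in K\setminus E^{Ge}$. We use linear programming over an ordered field of rational functions, as in [17].

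Fix $\bar x\in K$ and put $u=f(\bar x)$. For $i\in I$ and $\delta>0$, let

$$V_i(\delta)=\sup\{u_i-f_i(x):\ x\in K,\ f(x)\le u+\delta\mathbf 1\}\in[0,+\infty].$$

Each $V_i$ is nondecreasing. By (2.1), $\bar x\in E^{Ge}$ if and only if all the ratios $V_i(\delta)/\delta$ are bounded on $(0,+\infty)$.

The substitution $(y,\theta)=(x,1)/Q_i(x)$ of Charnes and Cooper [5] represents $V_i(\delta)$ as the value of a feasible linear program whose data are affine in $\delta$. Solve this program over $\mathbb R(\delta)$, ordered by the signs near $0$, or by the signs near $+\infty$. We obtain either an optimal primal-dual pair or a feasible point with an improving ray. These remain valid for all small, respectively all large, real $\delta$. So, near each end of $(0,+\infty)$, the function $V_i$ is rational or identically $+\infty$.

Suppose that $V_i(\delta)/\delta$ is unbounded. By the monotonicity of $V_i$, it is unbounded near one of the ends. There it is either infinite or has a pole. Hence there is $\kappa>0$ such that $V_i(\delta)\ge\kappa$ for all small $\delta$, or $V_i(\delta)\ge\kappa\delta^2$ for all large $\delta$.

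It follows that $\bar x\notin E^{Ge}$ if and only if, for some $i\in I$ and one of the choices $\delta=\tau^{-2}$, $\delta=\tau^2$, the system

$$x\in K,\qquad P_i(x)\le(u_i-\tau\delta)\,Q_i(x),\qquad P_j(x)\le(u_j+\delta)\,Q_j(x)\quad(j\in I)\tag{4.1}$$

is solvable for all large $\tau$. For the "if" part, note that a solution of (4.1) gives $V_i(\delta)/\delta\ge\tau$.

Each of these $2m$ systems can be written as $A(\tau)x\le b(\tau)$. The entries are polynomials in $\tau$ of degree at most $3$, with coefficients affine in $u$. Order $\mathbb R(\tau)$ by the signs near $+\infty$. By Farkas' lemma over this field, exactly one of the following holds.

- There are a polynomial vector $x$ and a polynomial $x_0>0$ with $Ax\le x_0b$.
- There is a polynomial vector $y\ge0$ with $y^TA=0$ and $y^Tb<0$.

In the first case (4.1) is solvable for all large $\tau$, and in the second it is unsolvable for all large $\tau$. By taking basic solutions and using Cramer's rule, we may bound the degrees of $x$, $x_0$, and $y$ by $3(n+1)$.

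The sign of a nonzero polynomial is the sign of its leading coefficient. Hence each alternative is expressed by an existential formula of polynomial length, whose quantified variables are the unknown coefficients. The disjunction of the first alternatives over the $2m$ systems expresses $\bar x\notin E^{Ge}$. The conjunction of the second alternatives expresses $\bar x\in E^{Ge}$. Adding the conditions $\bar x\in K$ and $u_jQ_j(\bar x)=P_j(\bar x)$ for $j\in I$ completes the proof. $\Box$

## 5 Illustrative Examples

Theorem 3.4 answers (Q1) and (Q2). The first example shows that three criteria, two of them linear, are already enough.

**Example 5.1** Consider (VP) with

$$K=\{x\in\mathbb R^3_+:x_1+x_2+x_3=1\}\times\mathbb R_+,$$

$$f_1(x,t)=3x_1+x_3,\qquad f_2(x,t)=3x_2+x_3,\qquad f_3(x,t)=\frac{x_3}{1+t}.$$

A point with $x_3>0$ is dominated by increasing $t$. A point with $x_3=0$ could be dominated only by a point with $x_3=0$, and $f_1+f_2=3$ at all such points. So $E=\{(x,t)\in K:x_3=0\}$.

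At $\bar x=(1,0,0)$, only $f_1$ can be improved, and $3-f_1=3x_2+2x_3\le2f_2$ on $K$. So the points $(\bar x,t)$ are properly efficient. By symmetry, the same holds for $\bar x=(0,1,0)$.

At any other efficient point, a small displacement $(-\varepsilon,-\varepsilon,2\varepsilon)$ of $x$ lowers both $f_1$ and $f_2$ by $\varepsilon$. The only loss is $2\varepsilon/(1+t)$, which tends to $0$ as $t\to\infty$. Therefore

$$E^{Ge}=\{(1,0,0),(0,1,0)\}\times\mathbb R_+.$$

This set is nonempty, disconnected, and different from $E$.

A problem with rational data may have properly efficient solutions, none of which is rational.

**Example 5.2** Start from the criteria $x$ and $-x$ on $[1,2]$, and let $S=\{u\in\mathbb R^2:u_1^2=2\}$. The complement of $S$ has a representation (3.1) with $Z=\mathbb R^3$, $w(z)=z_2-2z_0$, and the equations $z_1=u_1z_0$, $z_2=u_1z_1$. The proof of Theorem 3.2 then gives the constraints

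$$1\le x\le2,\qquad\|z\|_\infty\le s\le\tfrac12,\qquad t\ge0,$$

and the eight criteria

$$x,\quad-x,\quad\frac{x+z_1}{1+z_0},\quad\frac{x-z_1}{1-z_0},\quad\frac{x+z_2}{1+z_1},\quad\frac{x-z_2}{1-z_1},\quad\frac{2z_0-z_2}2,\quad\frac s{1+t}.$$

For this problem,

$$E=[1,2]\times\{0\}\times\mathbb R_+,\qquad E^{Ge}=\{\sqrt2\}\times\{0\}\times\mathbb R_+.$$

The construction in Theorem 3.6 also bears on a question recorded in [11, Remark 3.3]: do the solution sets of an LFVOP with $m$ criteria have at most $m$ connected components? The answer is negative for every $m\ge2$.

**Example 5.3** In the proof of Theorem 3.6, take $T=\mathbb R^d$ and $\ell_j(y)=y_j$ for $j=1,\dots,d$. There are $m=d+1$ criteria and $3^d$ cells.

Let $E_i$ consist of the points of $K$ whose support is contained in that of $\omega(y^i)$. This is a nonempty closed convex set, and it lies in $E$ by (3.7). As shown in that proof, the support of each efficient point equals the support of some $\omega(y^i)$. These $3^d$ supports are distinct, and each has $2d$ elements. Hence $E$ is the disjoint union of the sets $E_i$, and $E=E^{Ge}$ has exactly $3^{m-1}$ components.

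Here $f(E)$ is the whole hyperplane $u_1+\dots+u_m=0$, and every other outcome has a positive coordinate sum. So each point of $K\setminus E$ is worse in all criteria than some point of $E$. Thus the weakly efficient solution set also equals $E$.

Our constructions do not aim at the least number of criteria or of auxiliary directions. This leaves two questions.

**Question 1.** For a fixed $m\ge 2$, is every semialgebraic subset of $\mathbb R^{m-1}$ homeomorphic to $f(E^{Ge})$ for some LFVOP with $m$ criteria? The dimension $m-1$ cannot be increased, because the projection along $\mathbf 1$ embeds $f(E)$ in $\mathbb R^{m-1}$.

**Question 2.** Can $\mathbb R_+^2$ be replaced by $\mathbb R_+$ in Theorem 3.7? By Proposition 3.5, the factor cannot be omitted altogether.
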